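\documentclass[12pt,reqno]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathscr E}
\newcommand{\D}{\mathscr D}
\newcommand{\Ent}{\operatorname{Ent}_\mu}
\newcommand{\Var}{\operatorname{Var}_\mu}
\newcommand{\bSP}{\beta_{\rm SP}}
\newcommand{\bSL}{\beta_{\rm SL}}
\newcommand{\bWL}{\beta_{\rm WL}}
\newcommand{\CP}{C_{\rm P}}
\newcommand{\CLS}{C_{\rm LS}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp constants in the equivalence of super-Poincar\'e
and log-Sobolev type inequalities}
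\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For conservative symmetric Dirichlet forms on a probability space, we convert
the rate function of the super-Poincar\'e inequality into that of the super
log-Sobolev inequality and, for irreducible forms, into that of the weak
log-Sobolev inequality, and back. The conversions lose only a factor $1+o(1)$
as the rates become large. The correction terms involve the first zero of the
Airy function, and we prove that their constants are optimal. For power-type
rates this gives equivalences of exact asymptotics.
\end{abstract}

\section{Introduction}

Throughout, $\mu$ is a probability measure on a measurable space
$(\Omega,\mathscr F)$ and $(\E,\D(\E))$ is a conservative symmetric Dirichlet
form on $L^2(\mu)$, so that $1\in\D(\E)$ and $\E(1,1)=0$. The form need not be
local or regular. We write $\E(f):=\E(f,f)$, $\mu(f):=\int f\,d\mu$ and
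\[
\Var(f):=\mu(f^2)-\mu(f)^2,\qquad
\Ent(f^2):=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2).
\]
The form is \emph{irreducible} if $\E(f)=0$ only for constant $f$. Denote by
$\CP,\CLS\in[0,\infty]$ the best constants in the Poincar\'e inequality
$\Var(f)\le\CP\E(f)$ and in Gross's log-Sobolev inequality
$\Ent(f^2)\le\CLS\E(f)$, see \cite{G}. Three families of related inequalities
will be compared. Since constants are the issue, we work with optimal rate
functions.

\begin{defn}
For $s>0$, let $\bSP(s)$, $\bSL(s)$ and $\bWL(s)$ be the least non-negative
constants such that, for all $f\in\D(\E)$,
\begin{align}
\mu(f^2)&\le s\E(f)+\bSP(s)\mu(|f|)^2,\label{SP}\\
\Ent(f^2)&\le s\E(f)+\bSL(s)\mu(f^2),\label{SL}\\
\Ent(f^2)&\le \bWL(s)\E(f)+s\|f\|_\infty^2.\label{WL}
\end{align}
The value is $+\infty$ if no constant works. All three functions are
non-increasing. The \emph{super-Poincar\'e inequality} (SPI), the \emph{super
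log-Sobolev inequality} (SLSI) or the \emph{weak log-Sobolev inequality} (WLSI)
holds when the corresponding function is finite on $(0,\infty)$.
\end{defn}

The SLSI goes back to Davies and Simon \cite{DS}, the SPI to Wang \cite{W}, and
the WLSI to Cattiaux, Gentil and Guillin \cite{CGG}. Wang \cite{W,Wbook} showed
that the SPI is equivalent to an $F$-Sobolev inequality. Biroli and Maheux
\cite{BM} (see also \cite[Theorems 4.2, 5.1 and 5.2]{M}) related the SLSI to
Nash type inequalities through a Legendre transform, up to constant factors.
On manifolds, and under a monotonicity condition, \cite[Proposition 3.4]{CGG}
derives an SPI from a WLSI. The closest work is that of Chen and Yang
\cite[Theorems 1.2 and 1.3]{CY}, who gave explicit conversions from $\bSP$ to
$\bWL$ and $\bSL$, and back, for general Dirichlet forms.

These arguments cut a function along a geometric sequence of levels, as in
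\cite{BCLS}, or pass through capacities. Both methods lose a fixed factor in
front of the energy (for capacities, see \cite[Remark 11]{Z}), and the formulas
of \cite{CY} contain unspecified multiplicative constants. The loss matters:
a round trip turns $\bSP(r)=\exp(r^{-\theta})$ into $\exp(Cr^{-\theta})$.
\emph{Our purpose is to remove this factor and to find the optimal lower-order
correction that takes its place.}

As in \cite{CY}, where it is written $\xi_1(e^{-u})$, the SPI enters through
the non-increasing function
\begin{equation}\label{xi}
\xi(u):=\inf\Big\{\frac{r}{1-e^{-u}\bSP(r)}:\ r>0,\ \bSP(r)<e^u\Big\},
\qquad u>0.
\end{equation}
Our conventions are $\inf\emptyset=+\infty$, $1/0=\infty$ and $1/\infty=0$. Put
\[
U(u):=\sup_{0<v\le u}v\,\xi(v),\qquad
V(u):=\sup_{v\ge u}\frac uv\,\bWL(e^{-v}),\qquad
B(s):=\sup_{u>0}\Big(u-\frac{s}{\xi(u)}\Big)_+ .
\]
Thus $U$ and $B$ are computed from $\bSP$, and $V$ from $\bWL$. Note that
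$V(u)=\bWL(e^{-u})$ when $\bWL(e^{-v})/v$ is non-increasing on $[u,\infty)$.
Finally, let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function
${\rm Ai}$, and set
\[
\kappa:=4^{1/3}\alpha=3.711\ldots,\qquad
K:=2(\kappa/3)^{3/2}=4(\alpha/3)^{3/2}=2.752\ldots .
\]

Our main results are the following three theorems.

\begin{thm}\label{t1}
There are universal constants $u_0,C_1,C_2$ with the following properties.
\begin{itemize}
\item[(1)] Assume that $\E$ is irreducible and that $\bSP(r)<\infty$ for at
least one $r>0$. Then $\CP$ and $U$ are finite, and for every $u>0$,
\begin{equation}\label{t1a}
\bWL(e^{-u})\le V(u)\le U(u)+\kappa\,\CP^{2/3}U(u)^{1/3}+2\CP .
\end{equation}
\item[(2)] With no further assumption on $\E$, for every $u\ge u_0$,
\begin{equation}\label{t1b}
\xi(u)\le\Big(1+\frac{\kappa}{u^{2/3}}+\frac{C_1\log u}{u}\Big)\frac{V(u)}{u}.
\end{equation}
Moreover, $\bSP(r)<e^u$ for every $r$ larger than the right-hand side.
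\item[(3)] Under the assumptions of {\rm(1)}, for every $u>0$,
\begin{equation}\label{t1c}
V(u)\ge U(u)-C_2\,\CP^{2/3}U(u)^{1/3}.
\end{equation}
Consequently, either $\CLS<\infty$ and both $U$ and $V$ are bounded, or
$V(u)/U(u)\to1$ as $u\to\infty$.
\end{itemize}
\end{thm}

\begin{thm}\label{t2}
The following hold for all $s,r,\eps>0$, with values in $[0,\infty]$.
\begin{itemize}
\item[(1)] The rate $\bSP$ controls $\bSL$ through
\begin{equation}\label{t2a}
\bSL\big((1+\eps)s\big)\le B(s)+\frac{K}{\sqrt\eps}.
\end{equation}
\item[(2)] Conversely,
\begin{equation}\label{t2b}
B(s)\le\bSL(s),\qquad
\bSP(r)\le\frac rs\exp\Big(\bSL(s)-1+\frac sr\Big).
\end{equation}
\end{itemize}
\end{thm}

\begin{thm}\label{t3}
The constant $K$ in \eqref{t2a} and the constant $\kappa$ in \eqref{t1a} and
\eqref{t1b} cannot be decreased. More precisely, among irreducible diffusion
forms on the half-line that satisfy the SPI, there exist:
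\begin{itemize}
\item[(1)] a form with $B(1)<\infty$ and $\bSL(1+\eps)\sim K/\sqrt\eps$ as
$\eps\downarrow0$;
\item[(2)] for every large $L$, a form with $\CP\le1$, $\sup_uU(u)\le L+O(1)$ and
\[
\sup_{s>0}\bWL(s)\ge L+\kappa L^{1/3}-O(L^{1/4});
\]
\item[(3)] for every large $u$, a form with $0<V(u)<\infty$ and
\[
\xi(u)\ge\Big(1+\frac{\kappa}{u^{2/3}}-O\Big(\frac{\log u}{u}\Big)\Big)
\frac{V(u)}u .
\]
\end{itemize}
\end{thm}

Since no constant factor is lost, the ranges of validity of \eqref{SP} and
\eqref{SL} can be read off exactly.

\begin{cor}\label{c1}
We always have
\begin{equation}\label{c1a}
\inf\{s>0:\bSL(s)<\infty\}=\limsup_{r\downarrow0}\,r\log\bSP(r).
\end{equation}
If $\E$ is irreducible, then also
\begin{equation}\label{c1b}
\inf\{r>0:\bSP(r)<\infty\}=\limsup_{s\downarrow0}\frac{\bWL(s)}{\log(1/s)}.
\end{equation}
\end{cor}

A few comments relate these statements to earlier work.
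\begin{itemize}
\item[(i)] The bound in \cite[Theorem 1.2(1)]{CY} is a discrete version of $U$
multiplied by a constant that may depend on a weak Poincar\'e inequality. In
\eqref{t1a} the multiplier is $1$, and $\CP$ appears only in the lower-order
terms. Irreducibility is necessary for a WLSI, since \eqref{WL} forces bounded
functions of zero energy to have zero entropy. That it can replace the weak
Poincar\'e inequality is due to Wang's theorem \cite{W14}, which builds on Miclo
\cite{Mi}. Part (3) of Theorem \ref{t1} needs no regularity of the rates. It
compares the envelopes $U$ and $V$; for power-type rates the envelopes are
removed in Example \ref{ex}.

\item[(ii)] Theorem \ref{t2}(2) is the Jensen argument of \cite{BM} and
\cite[Lemma 3.1]{M} in our notation. The new part is \eqref{t2a}, which shows
that this argument can almost be reversed. It cannot be reversed exactly,
because $\bSL(1)=\infty$ in Theorem \ref{t3}(1). That the two sides of
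\eqref{c1a}, or of \eqref{c1b}, vanish together is essentially contained in
\cite{CY,Wbook}. The point of Corollary \ref{c1} is that the numbers are equal.

\item[(iii)] Let $S$ be the best constant in the Faber--Krahn type inequality
$\mu(g^2)\log\frac1{\mu(g\ne0)}\le S\E(g)$. When $\CP<\infty$, our proof also
gives
\begin{equation}\label{FK}
S\le\CLS\le S+\kappa\,\CP^{2/3}S^{1/3}+2\CP .
\end{equation}
For finite Markov chains, with $S$ restricted to $\mu(g\neq0)\le1/2$, Hermon and
Peres \cite[Theorem 1.2]{HP} proved $S\le\CLS\le2S+2(1+\log49)\CP$. Thus
\eqref{FK} replaces the factor $2$ by $1+o(1)$ when $\CP=o(\CLS)$.

\item[(iv)] Our main tool, Lemma \ref{l-loc}, combines the truncation method of
\cite{BCLS} with the idea of IMS localization for Schr\"odinger operators
\cite[Section 3.1]{CFKS}. We localize smoothly in the variable $\log f^2$, which
is possible for every Dirichlet form. The best window is an Airy function.
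\end{itemize}

The next example sharpens \cite[Example 1.4]{CY}, where the exponents were
found, to an equivalence of exact asymptotics.

\begin{example}\label{ex}
Let $c,\theta>0$ and consider the property
\begin{equation}\label{ex0}
\log\bSP(r)\sim(c/r)^\theta\qquad(r\downarrow0).
\end{equation}
\begin{itemize}
\item[(1)] If $\theta<1$, then \eqref{ex0} holds if and only if
$\bSL(s)\sim(1-\theta)(c\theta/s)^{\theta/(1-\theta)}$ as $s\downarrow0$.
\item[(2)] If $\theta>1$ and $\E$ is irreducible, then \eqref{ex0} holds if and
only if $\bWL(s)\sim c\,(\log\frac1s)^{1-1/\theta}$ as $s\downarrow0$.
\item[(3)] If $\theta=1$, then \eqref{ex0} implies that $\bSL(s)$ is finite for
$s>c$ and infinite for $s<c$.
\end{itemize}
\end{example}

\begin{remark}\label{rem}
Take $\mu(dx)=Z^{-1}e^{-|x|^p}dx$ on $\R^d$ with $p>1$, and let $\E$ be the
closure of $\mu(|\nabla f|^2)$ on $C_c^\infty(\R^d)$. We check at the end of the
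paper that \eqref{ex0} holds with $\theta=p/(2p-2)$, the exponent of
\cite[Corollary 2.5]{W}, and $c=4/p^2$. Hence, as $s\downarrow0$,
\[
\bSL(s)\sim\frac{p-2}{2p-2}\Big(\frac{2}{p(p-1)s}\Big)^{\frac p{p-2}}\quad(p>2),
\qquad
\bWL(s)\sim\frac4{p^2}\Big(\log\frac1s\Big)^{\frac{2-p}p}\quad(1<p<2).
\]
\end{remark}

\section{Proof of Main Theorems}

We prove six lemmas and then deduce the statements of the introduction. Besides
standard facts on Dirichlet forms and on the Airy function, two known results
are used.
\begin{itemize}
\item Wang \cite[Corollary 1.2]{W14}: if the conservative form $\E$ is
irreducible and $\bSP(r)<\infty$ for some $r>0$, then $\CP<\infty$.
\item Rothaus's lemma (\cite{R}, \cite[Lemma 5.1.4]{BGL}): for bounded $g$ and
every $c\in\R$,
\begin{equation}\label{roth}
\Ent\big((g+c)^2\big)\le\Ent(g^2)+2\mu(g^2).
\end{equation}
\end{itemize}
Replacing $f$ by $|f|\wedge n$ and letting $n\to\infty$, we see that it suffices
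to check \eqref{SP}--\eqref{WL} for bounded $f\ge0$ with $\mu(f^2)=1$. For the
same reason $\sup_s\bWL(s)=\CLS$. For such $f$ we write $y:=\log f^2$, and
expressions containing a factor $f$ are taken to be $0$ on $\{f=0\}$.

\begin{lemma}\label{l-xi}
Let $u,r,\theta>0$.
\begin{itemize}
\item[(1)] If $\xi(u)<\infty$, $g\in\D(\E)$ and $\mu(g\ne0)\le e^{-u}$, then
$\mu(g^2)\le\xi(u)\E(g)$.
\item[(2)] If $\xi(u)<r$, then $\bSP(r)<e^u$. Moreover,
$\lim_{u\to\infty}\xi(u)=\inf\{r:\bSP(r)<\infty\}$.
\item[(3)] The quantities $u^{1/\theta}\xi(u)$ as $u\to\infty$ and
$r(\log\bSP(r))^{1/\theta}$ as $r\downarrow0$ have the same upper limit and the
same lower limit.
\item[(4)] $u\xi(u)\le(1+u)\CP$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), insert $\mu(|g|)^2\le e^{-u}\mu(g^2)$ into \eqref{SP}. If $\xi(u)<r$,
then some $r'<r$ satisfies $\bSP(r')<e^u$. This gives the first claim of (2),
and the second follows from it and \eqref{xi}.

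For (3), fix $c>0$. If $u^{1/\theta}\xi(u)<c$, then (2) gives
$r(\log\bSP(r))^{1/\theta}<c$ at $r=cu^{-1/\theta}$. Conversely, suppose that
$r(\log\bSP(r))^{1/\theta}<c$ at $r=c(u-\sqrt u)^{-1/\theta}$, where $u>1$. Then
$\xi(u)\le r/(1-e^{-\sqrt u})=(c+o(1))u^{-1/\theta}$. Both substitutions are
monotone bijections between large $u$ and small $r$, so (3) follows.

Finally, $\bSP(r)\le1$ for $r>\CP$, and $u/(1-e^{-u})\le1+u$. This gives (4).
\end{proof}

\begin{lemma}\label{l-loc}
Let $\chi:\R\to\R$ be bounded and Lipschitz, with $\int\chi^2=1$ and
$\eps:=4\int(\chi')^2<\infty$. For $0\le f\in\D(\E)$ and $a\in\R$, put
$g_a:=f\,\chi(\log f^2-a)$. Then $g_a\in\D(\E)$ and
\[
\int_\R\E(g_a)\,da\le(1+\eps)\E(f).
\]
\end{lemma}

\begin{proof}
Let $\varphi_a(x):=x\chi(\log x^2-a)$ for $x>0$ and $\varphi_a(0):=0$. Its
derivative $(\chi+2\chi')(\log x^2-a)$ is bounded. So $\varphi_a$ is Lipschitz
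and $g_a=\varphi_a(f)\in\D(\E)$. Since $\int\chi\chi'=0$, we have
$\int\varphi_a'(x)^2da=1+\eps$ for all $x>0$. By the Cauchy--Schwarz inequality,
for $0\le x\le x'$,
\begin{equation}\label{lip}
\int_\R\big(\varphi_a(x')-\varphi_a(x)\big)^2da
\le(x'-x)\int_x^{x'}\!\!\int_\R\varphi_a'(z)^2\,da\,dz=(1+\eps)(x'-x)^2 .
\end{equation}

Let $P_t$ be the semigroup of $\E$ and $\E^{(t)}(g):=t^{-1}\mu(g(g-P_tg))$. This
form is continuous on $L^2(\mu)$, and $\E^{(t)}(g)\uparrow\E(g)$ as
$t\downarrow0$ by the spectral theorem. Let $h=\sum_ix_i1_{\Omega_i}\ge0$, where
$(\Omega_i)$ is a finite partition of $\Omega$. Symmetry and $P_t1=1$ give, for
every function $\varphi$,
\[
\E^{(t)}(\varphi(h))=\frac1{2t}\sum_{i,j}\mu(1_{\Omega_i}P_t1_{\Omega_j})
\big(\varphi(x_i)-\varphi(x_j)\big)^2 .
\]
The coefficients are non-negative, so \eqref{lip} yields
$\int\E^{(t)}(\varphi_a(h))\,da\le(1+\eps)\E^{(t)}(h)$. Now let $h\to f$ in
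$L^2(\mu)$ and use Fatou's lemma. Then let $t\downarrow0$ and use monotone
convergence.
\end{proof}

\begin{lemma}\label{l-airy}
\begin{itemize}
\item[(1)] For every $\eps>0$ there is a bounded Lipschitz function $\chi_\eps$
on $\R$, vanishing on $(-\infty,0]$, such that
\[
\int\chi_\eps^2=1,\qquad4\int(\chi_\eps')^2=\eps,\qquad
\int t\chi_\eps(t)^2dt=\frac K{\sqrt\eps},\qquad
\|\chi_\eps\|_\infty^2\le\sqrt\eps .
\]
\item[(2)] For $b\ge1$ and $h\in H^1(0,\infty)$,
\begin{equation}\label{airy}
\int_0^\infty\big(4b(h')^2+th^2\big)dt\ge(\kappa b^{1/3}-1)\int_0^\infty h^2dt
-5b\,h(0)^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The operator $-d^2/dt^2+t$ on $(0,\infty)$, with Dirichlet condition at $0$, has
lowest eigenvalue $\alpha$. Its normalized ground state $\psi$ is a multiple of
${\rm Ai}(t-\alpha)$. Put $I=\int(\psi')^2$ and $J=\int t\psi^2$, so that
$I+J=\alpha$. The dilate $\ell^{-1/2}\psi(\cdot/\ell)$ has energy
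$\ell^{-2}I+\ell J$, which must be minimal at $\ell=1$. Hence $I=\alpha/3$ and
$J=2\alpha/3$. Let $\chi_\eps$ be the dilate with $\ell^2=4\alpha/(3\eps)$,
extended by zero. It satisfies the three identities in (1), and
$\|\chi_\eps\|_\infty^2\le2\|\chi_\eps\|_2\|\chi_\eps'\|_2=\sqrt\eps$.

If $h(0)=0$, then by scaling the left side of \eqref{airy} is at least
$\alpha(4b)^{1/3}\int h^2=\kappa b^{1/3}\int h^2$. In general, extend $h$ by
$(1+t)h(0)$ on $[-1,0]$ and apply this bound on $(-1,\infty)$. We obtain
\[
\int_0^\infty\big(4b(h')^2+(t+1)h^2\big)dt+\Big(4b+\frac14\Big)h(0)^2
\ge\kappa b^{1/3}\int_0^\infty h^2dt,
\]
which implies \eqref{airy}.
\end{proof}

The next lemma produces both the WLSI and the SLSI.

\begin{lemma}\label{l-up}
Let $X,b\in[0,\infty)$ and $u\in(0,\infty]$. Assume that
\begin{equation}\label{hyp}
(a\wedge u)\,\mu(g^2)\le X\E(g)+b\,\mu(g^2)
\end{equation}
whenever $a>0$, $g\in\D(\E)$ and $\mu(g\ne0)\le e^{-a}$. Then for all $\eps>0$
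and all bounded $f\in\D(\E)$,
\begin{equation}\label{up}
\Ent(f^2)\le(1+\eps)X\E(f)+\Big(b+\frac K{\sqrt\eps}\Big)\mu(f^2)
+e^{-u}\|f\|_\infty^2 .
\end{equation}
If in addition $b=0$, $u<\infty$ and $\CP<\infty$, then
\begin{equation}\label{up2}
\bWL(e^{-u})\le X+\kappa\,\CP^{2/3}X^{1/3}+2\CP .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} We may assume that $f\ge0$ and $\mu(f^2)=1$. Let
$g_a=f\chi_\eps(y-a)$. It vanishes outside $\{f^2>e^a\}$, a set of measure at
most $e^{-a}$. So \eqref{hyp} holds for $g_a$ when $a>0$, and it is trivial when
$a\le0$. We have $\int\mu(g_a^2)\,da=1$. Since $(y-t)\wedge u\ge(y\wedge u)-t$
for $t\ge0$,
\[
\int_\R(a\wedge u)\mu(g_a^2)\,da
=\mu\Big(f^2\int_0^\infty\big((y-t)\wedge u\big)\chi_\eps(t)^2dt\Big)
\ge\mu\big(f^2(y\wedge u)\big)-\frac K{\sqrt\eps}.
\]
Fubini's theorem applies because $f^2|y|$ is bounded. Integrating \eqref{hyp}
over $a$ and using Lemma \ref{l-loc}, we get
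\[
\mu\big(f^2(y\wedge u)\big)\le(1+\eps)X\E(f)+b+K/\sqrt\eps .
\]
Also $\mu(f^2(y-u)_+)\le\mu(f^2e^{y-u})\le e^{-u}\|f\|_\infty^2$. Since
$\Ent(f^2)=\mu(f^2y)$, adding these two bounds proves \eqref{up}.

{\bf Step 2.} For bounded $f\ge0$, the function $g=f-\mu(f)$ satisfies
$\|g\|_\infty\le\|f\|_\infty$, $\E(g)=\E(f)$ and $\mu(g^2)\le\CP\E(f)$. Applying
\eqref{roth} and then \eqref{up} to $g$, we obtain
\[
\bWL(e^{-u})\le(1+\eps)X+(K/\sqrt\eps+2)\CP .
\]
This gives \eqref{up2}, because
$\inf_{\eps>0}(\eps X+K\CP/\sqrt\eps)=3(K\CP/2)^{2/3}X^{1/3}
=\kappa\CP^{2/3}X^{1/3}$.
\end{proof}

\begin{lemma}\label{l-down}
There are universal constants $u_0\ge1$ and $C_1$ such that \eqref{t1b} holds
for $u\ge u_0$.
\end{lemma}

\begin{proof}
We may assume that $V(u)<\infty$. Put
\[
\eps=\frac\kappa3u^{-2/3},\qquad m=\frac K{\sqrt\eps}=\frac{2\kappa}3u^{1/3},
\qquad q=1+\frac{\log u}u,\qquad D=q(u+m).
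\]
Choose $u_0\ge e^2$ so large that $\eps\le1$ and $D\le2u$ for all $u\ge u_0$.

{\bf Step 1.} Let $f\ge0$ be bounded with $\mu(f^2)=1$. This time we reflect the
window and take $g_a=f\chi_\eps(a-y)$. It vanishes outside $\{f^2<e^a\}$, so
$\|g_a\|_\infty^2\le e^a$. Moreover $\mu(g_a^2y)\le\Ent(g_a^2)$, because the
relative entropy of $g_a^2\mu/\mu(g_a^2)$ with respect to $f^2\mu$ is
non-negative. Apply \eqref{WL} to $g_a$ with $s=e^{-v(a)}$, where
$v(a):=q(a\vee u)\ge u$. By the definition of $V$,
\[
\frac{\mu(g_a^2y)}{v(a)}\le\frac{V(u)}u\E(g_a)+\frac{e^{a-v(a)}}u .
\]
A direct computation gives $\int_\R e^{a-v(a)}da=1/u+1/\log u\le1$. Integrating
over $a$ and applying Lemma \ref{l-loc} to $\chi_\eps(-\,\cdot)$, we get
\begin{equation}\label{G}
\mu\big(f^2G(y)\big)\le(1+\eps)\frac{V(u)}u\E(f)+\frac1u,\qquad
G(y):=y\int_0^\infty\frac{\chi_\eps(t)^2}{v(y+t)}\,dt .
\end{equation}

{\bf Step 2.} We have $v(y+t)\le q((y\vee u)+t)$ for $t\ge0$. For $y\ge0$,
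Jensen's inequality therefore gives
\[
G(y)\ge\frac y{q((y\vee u)+m)}\ge\frac{y\wedge u}D .
\]
For $y<0$ we have $G(y)\ge y/u$. So in all cases
$G(y)\ge(y\wedge u)/D-y_-/u$, where $y_-=(-y)_+$. Now $f^2y_-\le1$. Since
$t_+\le e^{t/2}$ for all real $t$,
\[
u-\mu\big(f^2(y\wedge u)\big)=\mu\big(f^2(u-y)_+\big)\le e^{u/2}\mu(f)
\le1+e^u\mu(f)^2 .
\]
Insert these bounds into \eqref{G} and multiply by $D\le2u$. This gives
\[
u-5\le(1+\eps)\frac{DV(u)}u\E(f)+e^u\mu(f)^2 .
\]
Thus $\bSP(r)\le e^u/(u-5)$ for every $r>(1+\eps)DV(u)/(u(u-5))$. By \eqref{xi},
\[
\xi(u)\le(1+\eps)\Big(1+\frac mu\Big)\Big(1+\frac{\log u}u\Big)
\Big(1-\frac6u\Big)^{-1}\frac{V(u)}u .
\]
Since $\eps+m/u=\kappa u^{-2/3}$ and $\eps m/u=O(u^{-4/3})$, we obtain
\eqref{t1b}.
\end{proof}

\begin{lemma}\label{l-nash}
Let $s>0$ and $b\ge0$. Assume that
\begin{equation}\label{nash}
-\log\big(\mu(|f|)^2\big)\le s\E(f)+b\qquad\text{for all }f\in\D(\E)
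\text{ with }\mu(f^2)=1 .
\end{equation}
Then $\bSP(r)\le\frac rse^{b-1+s/r}$ for all $r>0$, and $\xi(u)\le s/(u-b)$ for
all $u>b$. In particular, $B(s)\le b$.
\end{lemma}

\begin{proof}
Use $-\log t\ge1+\log z-zt$ with $t=\mu(|f|)^2$ and $z=e^{b-1+s/r}$. Then
\eqref{nash} gives $s/r\le s\E(f)+z\mu(|f|)^2$, which is the first claim. For
$u>b$ take $r=s/(u-b+1)$. Then $e^{-u}\bSP(r)\le1/(u-b+1)$, and so
$\xi(u)\le s/(u-b)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
The formulas
\[
\frac{U(u)}u=\sup_{0<t\le1}t\,\xi(tu),\qquad
V(u)=\sup_{t\ge1}\frac{\bWL(e^{-tu})}t
\]
show that $U(u)/u$ is non-increasing and that $V$ is non-decreasing, with limit
$\CLS$.

Under the assumptions of Theorem \ref{t1}(1), $\CP<\infty$ by Wang's theorem, and
$U$ is finite by Lemma \ref{l-xi}(4). As $\xi$ is non-increasing,
$(a\wedge v)\xi(a)\le U(v)$ for all $a,v>0$. By Lemma \ref{l-xi}(1), condition
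\eqref{hyp} holds with $v$ in place of $u$, $X=U(v)$ and $b=0$. Hence
\[
\bWL(e^{-v})\le U(v)+\kappa\CP^{2/3}U(v)^{1/3}+2\CP .
\]
For $v\ge u$, multiply by $u/v\le1$ and use $(u/v)U(v)\le U(u)$. This proves
\eqref{t1a}. Theorem \ref{t1}(2) follows from Lemmas \ref{l-down} and
\ref{l-xi}(2).

For (3), let $v\le u$ and $X=v\xi(v)$, so that $X\le U(u)$ and $X\le(1+v)\CP$.
If $v\ge u_0$, then \eqref{t1b} gives $X\le(1+c_1v^{-2/3})V(u)$ with a universal
$c_1$. Therefore
\[
X-V(u)\le c_1v^{-2/3}X\le c_1(2\CP)^{2/3}U(u)^{1/3}.
\]
If $v<u_0$, then $X\le((1+u_0)\CP)^{2/3}U(u)^{1/3}$. Taking the supremum over
$v$ proves \eqref{t1c}. The dichotomy follows from \eqref{t1a}, \eqref{t1c} and
$V(u)\uparrow\CLS$.

Next suppose that $B(s)<\infty$. Then $a\le s/\xi(a)+B(s)$ for all $a>0$. By
Lemma \ref{l-xi}(1), condition \eqref{hyp} holds with $u=\infty$, $X=s$ and
$b=B(s)$, so \eqref{up} gives \eqref{t2a}. If $\mu(f^2)=1$, Jensen's inequality
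for the measure $f^2\mu$ gives $\Ent(f^2)\ge-\log(\mu(|f|)^2)$. So \eqref{nash}
holds with $b=\bSL(s)$ whenever this is finite, and Lemma \ref{l-nash} gives
\eqref{t2b}.

Finally we prove \eqref{FK}. The lower bound follows from the same use of
Jensen's inequality and $\mu(|f|)^2\le\mu(f\ne0)$. The upper bound is
\eqref{up2} with $X=S$ and $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\Omega=[0,\infty)$ and $\mu(dx)=e^{-x}dx$. For a Lipschitz function $A\ge1$
with $0\le A'\le1$, put
\[
\E_A(f):=4\int_0^\infty A\,(f')^2\,d\mu .
\]
The domain consists of all locally absolutely continuous $f\in L^2(\mu)$ for
which this is finite. This is an irreducible conservative Dirichlet form. We use
the substitution $h=fe^{-x/2}$. Then $h\in H^1(0,\infty)$,
$\mu(f^2)=\int h^2dx$ and $\E_A(f)=\int A(2h'+h)^2dx$. For $z\ge0$, integration
by parts on $[z,\infty)$ gives
\begin{equation}\label{ibp}
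\E_A(f)\ge\int_z^\infty\big(4A(h')^2+(A-2A')h^2\big)dx-2A(z)h(z)^2 .
\end{equation}
(For unbounded $A$, work with $A\wedge n$ and let $n\to\infty$.) Equality holds
for $z=0$ if $A$ is bounded or $h$ has compact support. Applying this with
$A\equiv1$ to $f-f(0)$ shows that $\Var(f)\le\E_1(f)\le\E_A(f)$. Thus $\CP\le1$
for all these forms.

Define
\[
A_*(x):=x-\kappa x^{1/3}+x^{1/4}\quad(x\ge x_0),\qquad
A_*(x):=A_*(x_0)\quad(x<x_0),
\]
with $x_0$ so large that $A_*\ge1$ and $0\le A_*'\le1$. Write
$\E_*=\E_{A_*}$.

{\bf Step 1. The form $\E_*$ satisfies \eqref{nash} with $s=1$.}
Let $f\ge0$, $\mu(f^2)=1$ and $\mu(f)^2=e^{-u}$. We show that $\E_*(f)\ge u$ once
$u$ exceeds a constant $b_*$; then \eqref{nash} holds with $b=b_*$. Suppose that
$u$ is large and $\E_*(f)<u$. Then $\|h'\|_2\le\sqrt u$, so
$\|h\|_\infty^2\le2\sqrt u$. Put $w=u-10\log u$. Since
$\int he^{-x/2}dx=e^{-u/2}$, we have $\int_0^wh\,dx\le u^{-5}$. Hence there is
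$z\in[w-1,w]$ with
\[
h(z)\le u^{-5},\qquad\int_0^zh^2dx\le u^{-4}.
\]
Put $b=A_*(z)$ and $\sigma=1-\kappa z^{-2/3}\in(0,1)$. Then
$A_*(x)\ge b+\sigma(x-z)$ for $x\ge z$. By \eqref{ibp} and \eqref{airy},
\begin{align*}
\E_*(f)&\ge(b-2)\int_z^\infty h^2dx
+\sigma\int_z^\infty\big(4b(h')^2+(x-z)h^2\big)dx-2bh(z)^2\\
&\ge\big(b-2+\sigma(\kappa b^{1/3}-1)\big)(1-u^{-4})-7bu^{-10}
=z+z^{1/4}-O(1).
\end{align*}
Here we used $b^{1/3}=z^{1/3}+O(z^{-1/3})$. The right side exceeds $u$ for large
$u$, a contradiction. By Lemma \ref{l-nash}, $\E_*$ satisfies the SPI and
$B(1)\le b_*$.

{\bf Step 2. Proof of (1).}
Fix $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2=1$. For large $T$ put
\[
h_T(x)=T^{-1/4}\zeta\big((x-T)/\sqrt T\big),\qquad f_T=h_Te^{x/2},\qquad
\bar x=\int xh_T^2dx=T+O(\sqrt T).
\]
Then $\mu(f_T^2)=1$ and $\int(h_T')^2dx=O(1/T)$. Using equality in \eqref{ibp}
for the energy, we find
\begin{equation}\label{test}
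\Ent(f_T^2)=\bar x+O(\log T),\qquad
\E_*(f_T)=\bar x-\kappa T^{1/3}+O(T^{1/4}).
\end{equation}
Choose $T=(\kappa/(3\eps))^{3/2}$. As $\eps\downarrow0$,
\[
\bSL(1+\eps)\ge\Ent(f_T^2)-(1+\eps)\E_*(f_T)
\ge\kappa T^{1/3}-\eps T-O(T^{1/4})=\frac K{\sqrt\eps}-O(\eps^{-3/8}).
\]
The matching upper bound follows from Step 1 and \eqref{t2a}.

{\bf Step 3. Proof of (2).}
Given a large $L$, define $T$ by $A_*(T)=L$, and let $A_T:=1\vee(A_*/L)$. Thus
$A_T=1$ on $[0,T]$ and $A_T=A_*/L$ on $[T,\infty)$. By Step 1, $\E_{A_T}$
satisfies \eqref{nash} with $s=L$ and $b=b_*$. It therefore satisfies the SPI,
and $v\xi(v)\le Lv/(v-b_*)\le L+O(1)$ for $v\ge L$. For $v\le L$, Lemma
\ref{l-xi}(4) gives $v\xi(v)\le L+1$. Hence $\sup_uU(u)\le L+O(1)$. On the other
hand, \eqref{test} and $T=L+O(L^{1/3})$ give
\[
\CLS\ge\frac{L\,\Ent(f_T^2)}{\E_*(f_T)}
=L\big(1+\kappa T^{-2/3}+O(T^{-3/4})\big)=L+\kappa L^{1/3}+O(L^{1/4}).
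\]
This proves (2). For later use, note that \eqref{t1a} also gives
$\CLS\le T+O(T^{1/3})$ for this form.

{\bf Step 4. For $A\equiv1$, and hence for every $A$ as above,}
\begin{equation}\label{exp}
\bWL(e^{-v})\le v-\kappa v^{1/3}+5\log v+3\qquad\text{for all large }v.
\end{equation}
Put $b=v-\kappa v^{1/3}+5\log v$. Let $f\ge0$ be bounded and non-constant, and
let $g=f-f(0)$, so that $M:=\|g\|_\infty^2\le\|f\|_\infty^2$. Normalize
$\mu(g^2)=1$. By \eqref{roth}, it suffices to prove that
\begin{equation}\label{exp2}
\Ent(g^2)+2\le(b+3)\E_1(g)+e^{-v}M .
\end{equation}
If $M\ge2ve^v$, then $\Ent(g^2)+2\le\log M+2\le e^{-v}M$ for large $v$.

Otherwise $h=ge^{-x/2}$ satisfies $h(x)^2\le2ve^{v-x}$. Also $h(0)=0$, so
$\E_1(g)=1+4\int(h')^2dx$. Put $z=v+4\log v$, and apply \eqref{airy} to
$t\mapsto h(z-t)1_{\{t\le z\}}$. This gives
\[
\int_0^zxh^2dx\le(z+1-\kappa b^{1/3})\int_0^zh^2dx+4b\int_0^z(h')^2dx+10bv^{-3}.
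\]
For large $v$ we have $z+1-\kappa b^{1/3}\le b-1$, and
$\int_z^\infty xh^2dx\le2v^{-3}(z+1)$. Therefore
$\int_0^\infty xh^2dx\le b\,\E_1(g)$. Moreover
\[
\int h^2\log h^2dx\le\|h\|_\infty^2\le2\|h'\|_2\le\E_1(g).
\]
Since $\Ent(g^2)=\int h^2(x+\log h^2)dx$ and $\E_1(g)\ge1$, we get \eqref{exp2}.

{\bf Step 5. Proof of (3).}
Given a large $u$, define $T$ by $u=T-\sqrt T$ and consider $\E_{A_T}$. The
function $h_T(x+\sqrt T)e^{x/2}$ is supported in $[u,T]$, has norm $1$ in
$L^2(\mu)$, and has energy $1+O(1/T)$. Since $\mu([u,T])\le e^{-u}$, Lemma
\ref{l-xi}(1) gives $\xi(u)\ge1-O(1/u)$.

For $u\le v\le T+\sqrt T$, estimate \eqref{exp} gives
\[
\bWL(e^{-v})/v\le1-\kappa u^{-2/3}+O(u^{-1}\log u).
\]
For $v>T+\sqrt T$, Step 3 gives
\[
\frac{\bWL(e^{-v})}v\le\frac{T+O(T^{1/3})}{T+\sqrt T}\le1-\kappa u^{-2/3}.
\]
Hence $V(u)/u\le1-\kappa u^{-2/3}+O(u^{-1}\log u)$. Also $V(u)>0$ by
\eqref{t1b}. Comparing with the lower bound for $\xi(u)$ proves (3).
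\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By Theorem \ref{t2}, the left side of \eqref{c1a} equals
$\inf\{s:B(s)<\infty\}$. If $s>\limsup u\xi(u)$, then $u-s/\xi(u)\le0$ for large
$u$, so $B(s)<\infty$. If $B(s)<\infty$, then $\xi(u)\le s/(u-B(s))$ for
$u>B(s)$, so $\limsup u\xi(u)\le s$. Now \eqref{c1a} follows from Lemma
\ref{l-xi}(3) with $\theta=1$.

The left side of \eqref{c1b} is $r_0:=\lim\xi(u)$, and the right side is
$\lim V(u)/u$. By \eqref{t1b}, $r_0\le\lim V(u)/u$. If $r_0<\infty$, then Theorem
\ref{t1}(1) applies. For each $u_1>0$ we have $U(u)\le U(u_1)+u\xi(u_1)$, so
\eqref{t1a} gives $\lim V(u)/u\le\xi(u_1)$. Let $u_1\to\infty$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
By Lemma \ref{l-xi}(3), property \eqref{ex0} is equivalent to
$\xi(u)\sim cu^{-1/\theta}$. Part (3) follows from \eqref{c1a}.

(1) Put $\Lambda=1/\xi$, $\Lambda_0(u)=u^{1/\theta}/c$ and
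$u_s=(c\theta/s)^{\theta/(1-\theta)}$. Then
\[
tu_s-s\Lambda_0(tu_s)=(t-\theta t^{1/\theta})u_s ,
\]
and $t-\theta t^{1/\theta}$ attains its maximum $1-\theta$ only at $t=1$. By
Theorem \ref{t2}, letting first $s\downarrow0$ and then $\eps\downarrow0$, the
relations $\bSL(s)\sim(1-\theta)u_s$ and $B(s)\sim(1-\theta)u_s$ are equivalent.
If $\Lambda\sim\Lambda_0$, the second relation holds, because a bounded range of
$u$ contributes only $O(1)$ to $B(s)$.

Conversely, assume that $B(s)\sim(1-\theta)u_s$. From
$s\Lambda(u_s)\ge u_s-B(s)$ we get $\liminf\Lambda/\Lambda_0\ge1$. Choose
$v_s=t_su_s$ with $v_s-s\Lambda(v_s)\ge B(s)-1$. Then $v_s\to\infty$ and
\[
t_s-(1-o(1))\theta t_s^{1/\theta}\ge1-\theta-o(1),
\]
which forces $t_s\to1$. Since $\Lambda$ is non-decreasing, for fixed $\delta>1$
and small $s$,
\[
s\Lambda(u_s/\delta)\le s\Lambda(v_s)\le v_s-B(s)+1=(1+o(1))s\Lambda_0(u_s).
\]
Letting $\delta\downarrow1$ gives $\limsup\Lambda/\Lambda_0\le1$.

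(2) Put $\rho=1-1/\theta\in(0,1)$. Either of the two asymptotic relations
implies that $\bSP$ is finite somewhere (for the second, use \eqref{t1b}), and
that one of $U,V$ is unbounded. So $U\sim V$ by Theorem \ref{t1}(3). It remains
to check that
\[
u\xi(u)\sim cu^\rho\iff U(u)\sim cu^\rho,\qquad
\bWL(e^{-u})\sim cu^\rho\iff V(u)\sim cu^\rho .
\]
The implications from left to right follow from the definitions and the
finiteness of $U$. For the converses fix $\delta>1$. If $U(u)\sim cu^\rho$, then
$U(\delta u)>U(u)$ for large $u$. The supremum defining $U(\delta u)$ may then be
restricted to $(u,\delta u]$, so
\[
U(\delta u)/\delta\le u\xi(u)\le U(u).
\]
If $V(u)\sim cu^\rho$, then $\delta V(u/\delta)>V(u)$ for large $u$. The supremum
defining $V(u/\delta)$ may then be restricted to $[u/\delta,u)$, so
\[
V(u/\delta)\le\bWL(e^{-u})\le V(u).
\]
In both cases let $u\to\infty$ and then $\delta\downarrow1$.
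\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Here $C$ denotes constants depending only on $p$ and $d$, and $R\to\infty$. Put
$q_R=p^2R^{2p-2}/4$. Let $Y$ be a smooth vector field equal to
$\frac12\nabla|x|^p$ for $|x|\ge1$, and let $f\in C_c^\infty(\R^d)$. Expanding
$\mu(|\nabla f-fY|^2)\ge0$ gives $\E(f)\ge\mu(Qf^2)$, where
$Q=Y\cdot\nabla|x|^p-|Y|^2-\operatorname{div}Y$. The function $Q$ is bounded
below and $Q(x)\sim q_{|x|}$ at infinity. Hence
\begin{equation}\label{out}
(1-o(1))\,q_R\,\mu(f^21_{\{|x|>R\}})\le\E(f)+C\mu(f^2).
\end{equation}

On a unit cube $I$, Nash's inequality reads
\[
\int_If^2dx\le t\int_I|\nabla f|^2dx+Ct^{-d/2}\Big(\int_I|f|\,dx\Big)^2,
\qquad0<t\le1 .
\]
On each lattice cube meeting $\{|x|\le R\}$, the density of $\mu$ is at least
$e^{-R^p-CR^{p-1}}$ and varies by a factor of at most $e^{CR^{p-1}}$. Take
$t=R^{-2p}e^{-CR^{p-1}}$ and sum over these cubes. We obtain
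\[
\mu(f^21_{\{|x|\le R\}})\le R^{-2p}\E(f)+e^{(1+o(1))R^p}\mu(|f|)^2 .
\]
Together with \eqref{out}, this gives
$\bSP((1+o(1))/q_R)\le e^{(1+o(1))R^p}$. Therefore
$\limsup_{r\downarrow0}r(\log\bSP(r))^{1/\theta}\le4/p^2$.

For the reverse bound, take $f=\zeta(x-x_R)e^{|x|^p/2}$, where $|x_R|=R+1$ and
$\zeta\ne0$ is a fixed smooth function supported in the unit ball. Then
$\E(f)=(1+o(1))q_R\,\mu(f^2)$ and $\mu(f\ne0)\le e^{-R^p+C}$. By Lemma
\ref{l-xi}(1), $\xi(R^p-C)\ge(1-o(1))/q_R$. Lemma \ref{l-xi}(3) now gives
\eqref{ex0} with $c=4/p^2$, and Example \ref{ex} gives the stated asymptotics.
\end{proof}

\end{document}
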